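# Beyond Closed-Form Constraints: The Causal Semantics of Structurally Semistable Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Constraints Models (CCMs) describe the equilibria of dynamical systems under interventions. For structurally semistable systems, Blom, Bongers and Mooij proposed to build them from differential equations and constants of motion. We determine how much this kind of stability restricts the model when latent variables are allowed. Suppose that every trajectory, under every intervention, converges to a Lyapunov stable equilibrium. Then the response to each intervention target is a limit of continuous maps, pointwise in the intervention value and locally uniformly in the initial conditions. We prove that, for responses with values in $[1,2]$, this is the only restriction, even under mass-action kinetics. For $n$ observed variables and $m$ exogenous inputs, a single network with $6n+3m+11$ species and one real parameter realizes every such family of responses exactly, from an open set of initial conditions, while being semistable under all interventions. The parameter must be tuned exactly, and the reactions have high order. Within this class of systems, continuous constants of motion always give a complete CCM, whereas analytic constants of motion and o-minimal constraints can fail.

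## 1 INTRODUCTION

When the equilibrium of a system depends on its initial conditions, structural equations may be unable to describe the effects of interventions. Blom et al. (2019) introduced CCMs for this situation. Their Theorem 2 represents any dynamical system by an unrelated measurable constraint for each intervention target. Their Corollary 1 offers a more economical route for structurally semistable systems: the equilibrium equations and constants of motion form a complete model, provided that they have at most one solution. For the basic enzyme reaction this gives six polynomial constraints.

One may hope that stable chemical systems always admit a comparable description. The fixed points of a mass-action system form an algebraic set. In the globally asymptotically stable setting of Mooij et al. (2013), its equilibrium is therefore a semialgebraic function of the intervention values. We ask how much of this survives under semistability.

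We show that only a weak continuity property survives. Subject to that property, the responses of $n$ observed variables to their $2^n$ intervention targets can be prescribed arbitrarily and independently within a fixed range. One reaction network with latent species realizes all such prescriptions as a single parameter varies. For each prescription, the network is semistable from every positive initial state and under every intervention, including those on latent species.

Polynomial differential equations are known to be expressive when stability is not required. Following Rubel (1981) and Boshernitzan (1986), Bournez and Pouly (2020) constructed one polynomial system whose solutions approximate every continuous function of time. They note that arbitrarily small changes to its initial state can cause blow-up. Bournez et al. (2007) and Fages et al. (2017) obtain computable functions as limits of an output variable, and Huang and Huls (2022) use continua of equilibria to compute transcendental numbers. These constructions start from exactly specified initial states. On the causal side, Peters and Halpern (2021) showed that CCMs are as expressive as their generalized structural equations models. That equivalence does not say which CCMs come from stable dynamics.

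Results that do require stability point towards algebraic behaviour. Fletcher et al. (2021) proved that exponentially stable equilibria of networks with integer rate constants are algebraic. Hemery and Fages (2022) characterize the functions computed from a full-dimensional set of initial states as the algebraic ones, where they take the limit point to lie inside that set. Our open set does not contain the limit point, and our theorem shows that this proviso is essential. We know of no earlier characterization of the responses compatible with semistability.

Our network is a counterexample to general theorems and is not meant as a chemical design. Its parameter stores infinitely many digits, its open set of initial conditions is small, and we give no rate of convergence.

### 1.1 CAUSAL CONSTRAINTS MODELS

A CCM has endogenous variables $X=(X_i)_{i\in\mathcal I}$, exogenous random variables $E$, and constraints $(F,c,A)$. Here $F$ is measurable, $c$ is a constant and $A\subseteq\mathcal P(\mathcal I)$. A solution under $\mathrm{do}(I,\xi)$ is a random variable $X$ that almost surely satisfies $X_I=\xi$ and $F(X,E)=c$ for all constraints with $I\in A$. We consider CCMs with finitely many constraints.

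A CCM is *complete* for a dynamical system with initial state $E$ if, under each intervention, its solutions and the equilibrium solutions of the system agree up to null sets.

### 1.2 DYNAMICAL SYSTEMS

We study systems $\dot X=f(X)$ on $(0,\infty)^p$ with $f$ locally Lipschitz. The intervention $\mathrm{do}(I,\xi)$ holds $X_I$ at the positive value $\xi$ and leaves the other equations unchanged. The intervened system lives on the *slice* $\{x\in(0,\infty)^p:x_I=\xi\}$. Variables outside $I$ are called *free*.

**Definition 1.** A system is *fully semistable* if the following hold under every intervention:

- every solution in the slice exists for all $t\ge0$ and converges to a point of the slice;
- every fixed point in the slice is Lyapunov stable relative to the slice.

This strengthens the structural semistability of Blom et al. (2019), which allows exceptional initial states and interventions without any equilibrium. As in their enzyme example, stability is assessed with the intervention values held fixed.

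If every $f_i$ is a polynomial divisible by $x_i$, the system has mass-action kinetics. Indeed, a term $a x^\alpha$ of $f_i$ is produced by two reactions with reactant complex $\alpha$. One creates and one removes a molecule of species $i$, and their positive rate constants differ by $a$.

## 2 EQUILIBRIUM RESPONSES

We first record what full semistability implies, and then state the converse.

### 2.1 CONSEQUENCES OF SEMISTABILITY

Write $X_I^*(x)$ for the limit of the solution that starts at $x$ under $\mathrm{do}(I,x_I)$. Part (a) below is standard in semistability theory (see Bhat and Bernstein, 2010).

**Proposition 1.** *Let a system be fully semistable.*

*(a) On each slice, solutions converge locally uniformly in the initial state. Hence the components of $X_I^*$ are continuous constants of motion on that slice.*

*(b) These constants of motion and the equilibrium equations form a complete CCM.*

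*Proof.* Fix $x$ and $\eta>0$. Lyapunov stability gives a neighbourhood of $X_I^*(x)$ from which solutions stay within $\eta$ of $X_I^*(x)$. At some time $t_0$, all solutions starting sufficiently near $x$ are in this neighbourhood. After $t_0$ they are within $2\eta$ of their own limits. Compactness gives (a).

For (b), take the constraints $(f_i,0,\mathcal P(\mathcal I\setminus\{i\}))$ and
$$\big(X_I^*(x)-X_I^*(x_I,e_{\mathcal I\setminus I}),\ 0,\ \{I\}\big).$$
The equilibrium satisfies them. Conversely, a solution $x$ is a fixed point of the intervened system, so $x=X_I^*(x)=X_I^*(\xi,e_{\mathcal I\setminus I})$. ∎

We now single out *observed* variables $Z_1,\dots,Z_n$, and variables $K_1,\dots,K_m$ whose initial values serve as exogenous inputs. All other variables are latent. Put $[n]=\{1,\dots,n\}$.

**Definition 2.** A *response family* $g$ consists of maps
$$g_I:(0,\infty)^I\times(0,\infty)^m\to[1,2]^{[n]\setminus I},\qquad I\subseteq[n].$$
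It is *admissible* if for each $I$ there are continuous maps $g_I^1,g_I^2,\dots$ such that, for every $\xi$, we have $g_I^\nu(\xi,k)\to g_I(\xi,k)$ locally uniformly in $k$.

Let $B$ be a nonempty set of initial values for the variables other than $K$. A system *realizes $g$ from $B$* if, under $\mathrm{do}(Z_I=\xi)$ and with $K(0)=k$,
$$\lim_{t\to\infty}Z_{[n]\setminus I}(t)=g_I(\xi,k)$$
for all $I,\xi,k$ and all initial values in $B$.

**Example 1.** Every family of continuous maps is admissible, including nowhere differentiable ones. For $m=0$, admissibility means that each $g_I$ is of Baire class one, so a response may be discontinuous at every rational intervention value. No relation between different targets is required. For instance, the free observed variables may all equal $1$ or all equal $2$, according to an arbitrary Boolean function of $I$.

### 2.2 A UNIVERSAL NETWORK

**Theorem 1.** *For all $n\ge1$ and $m\ge0$ there are a mass-action system $\mathcal D_\kappa$ with $6n+3m+11$ species, whose rate constants are affine in one parameter $\kappa\in[0,1]$, and a nonempty open set $B$, such that the following are equivalent for every response family $g$.*

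1. *Some fully semistable system realizes $g$ from some set of initial values.*
2. *The family $g$ is admissible.*
3. *For some $\kappa$, the system $\mathcal D_\kappa$ is fully semistable and realizes $g$ from $B$.*

Clearly 3 implies 1. To see that 1 implies 2, fix one of the initial values and let $g_I^\nu$ be the value of $Z_{[n]\setminus I}$ at time $\nu$. This is continuous in $(\xi,k)$, and Proposition 1(a) applies. Section 3 proves that 2 implies 3.

## 3 FROM CCM TO ODE

We begin with a differential equation, the *program*, that computes $g$ from one exact initial state. The main difficulty is stability. Near an equilibrium the program may be in any state, and the observed variables must not follow a wrong computation. We therefore restart the program ever more frequently and let it run further each time. The observed variables follow its output only when they are already very close to it. Finally, we shrink this whole mechanism into a small perturbation of a monotone relaxation.

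Constants $C,c>0$ depend only on $n$ and $m$. We fix $\varepsilon_0>0$ sufficiently small in terms of $n$ and $m$, and we put $L=1/200$.

### 3.1 THE PROGRAM

Write $\hat x=x/(1+x)$ for $x>0$, and let
$$\Gamma(x)=\frac32+\frac{x}{1+x^2}.$$
The map $\Gamma:\mathbb R\to[1,2]$ is 1-Lipschitz and restricts to a homeomorphism from $[-1,1]$ onto $[1,2]$.

We encode $(I,\xi,k)$ by a point $\zeta^*\in[-1,1]^{n+m}$. For $i\le n$, its $i$th coordinate is $\hat\xi_i$ if $i\in I$ and $-1$ otherwise. Its last $m$ coordinates are $\hat k_1,\dots,\hat k_m$.

**Lemma 1.** *There is a rational vector field $P_\kappa(y,\zeta)$ in $y\in\mathbb R^{3n+2m+8}$, affine in $\kappa$ and with positive denominators independent of $\kappa$, that has the following properties.*

*(a) For $\kappa\in[0,1]$ and $\zeta\in[-1,1]^{n+m}$, it is bounded by $L$ and is $L$-Lipschitz in $(y,\zeta)$.*

*(b) Let $\Phi'=P_\kappa(\Phi,\zeta^*)$ with $\Phi(0)=0$, and put $\gamma_i(\tau)=\Gamma(\Phi_i(\tau))$. For every admissible $g$ there is $\kappa\in[0,1]$ such that, for all $I$, $\xi$ and $i\notin I$,*
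$$\gamma_i(\tau)\to g_{I,i}(\xi,k)\quad\text{as }\tau\to\infty,\text{ locally uniformly in }k.$$

The proof is in Supplement A.1. It stores data in a real number and reads them by sampling a fast oscillation with narrow pulses. Devices of this kind appear in Boshernitzan (1986) and Bournez and Pouly (2020).

### 3.2 RESTARTING THE PROGRAM

Periodic restarts are used for online analog computation by Bournez et al. (2016). We need a version whose estimates are uniform over all initial states, and which discovers the intervention target by itself.

We work in an auxiliary time $s>0$, and primes denote derivatives in $s$. Put
$$\varepsilon=\varepsilon_0e^{-s},\qquad \Omega=\varepsilon^{-10}.$$
The internal state is $q=(w,y,u,\bar u)\in\mathbb R^N$, where $N=5n+2m+10$. It consists of an oscillator $w\in\mathbb R^2$, the program state $y$, and filters $u,\bar u\in\mathbb R^n$.

The filters will estimate the recent variance of each $\hat Z_i$, which is zero for an intervened variable. The program receives the input $\zeta\in[-1,1]^{n+m}$ defined by
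$$\sigma_i=\bar u_i-u_i^2,\qquad \beta_i=\frac{\sigma_i^2}{\sigma_i^2+\varepsilon^{500}},\qquad \zeta_i=(1-\beta_i)\hat Z_i-\beta_i,\qquad \zeta_{n+j}=\hat K_j.$$

The program clock $T$, its nominal derivative $D$, and the reset rate $R$ are
$$T=\log\frac{\varepsilon^{32}+w_1^2}{\varepsilon^{32}+e^{-s}w_1^2},\qquad D=\partial_sT-\Omega w_2\,\partial_{w_1}T,\qquad R=\frac{\varepsilon^{74}}{(\varepsilon^{60}+w_1^2)^2}.$$
Direct calculation gives
$$0\le T\le\frac{w_1^2}{\varepsilon^{32}},\quad 0\le s-T\le\frac{\varepsilon^{31}}{w_1^2},\quad |\partial_sT|\le32,\quad |\partial_{w_1}T|\le\frac{2|w_1|}{\varepsilon^{32}+w_1^2}\le\varepsilon^{-16}.\tag{1}$$
Thus $T$ is close to $s$ except near the zeros of $w_1$. There it returns to $0$, and the reset acts.

Let $V$ be the vector field for $q$ with components
$$\begin{aligned}V_w&=\Omega\,(-w_2,w_1), & V_y&=D\,P_\kappa(y,\zeta)-Ry,\\ V_{u_i}&=\Omega\,(\hat Z_i-u_i), & V_{\bar u_i}&=\Omega\,(\hat Z_i^2-\bar u_i).\end{aligned}\tag{2}$$
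It is rational in $(q,Z,K,\varepsilon)$, because $T$ enters only through its derivatives. A free observed variable obeys
$$Z_i'=\chi\,\psi(G_i-Z_i),\tag{3}$$
where
$$\chi=\frac{|w|^2+\varepsilon^{10}}{(1+|q|^2)^2},\qquad \psi(x)=\frac{\varepsilon^2x}{\varepsilon^6+x^2},\qquad G_i=\Gamma(y_i)+\frac{3\varepsilon^{32}}{\varepsilon^{32}+w_2^2}.$$
The weight $\chi$ suppresses motion when the oscillator has stalled or $q$ is large. The second term of $G_i$ is a brief spike, which makes every free variable move enough to be detected. We have
$$0<\chi\le1,\qquad 1\le G_i\le5,\qquad |\psi|\le\frac1{2\varepsilon},\qquad |\partial_x\psi|\le\varepsilon^{-4}.$$

**Definition 3.** A *run* for $(I,\xi,k)$ is a $C^1$ path $(q,Z)$ on $[s_0,\infty)$, where $s_0>0$, $K=k$ and $Z_I=\xi$, such that:

- for $i\notin I$, the variable $Z_i$ solves (3) and $0<Z_i(s_0)\le1/\varepsilon(s_0)$;
- $|q'-V|\le\varepsilon^{300}$ whenever $|q|\le\varepsilon^{-7}$.

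A run is *prepared* if
$$s_0<\varepsilon_0^4,\qquad |w(s_0)|>\tfrac12,\qquad |q(s_0)|<1,\qquad |Z_i(s_0)-\tfrac32|<\varepsilon_0^4\quad(i\notin I).\tag{4}$$

**Lemma 2.** *For every $\kappa\in[0,1]$, every run, every $i\notin I$ and every $s\ge s_0$,*
$$\int_s^\infty\chi\,\varepsilon^{-4}\,|G_i-\gamma_i|\le\varepsilon(s)^4.$$
*If the run is prepared, then also $\chi\ge10\varepsilon$ for $s\ge s_0+2\varepsilon_0^9$.*

The first estimate makes no assumption on $q(s_0)$. The proof is in Supplement A.2.

### 3.3 THE OBSERVED VARIABLES

From now on $g$ is admissible and $\kappa$ is given by Lemma 1. Put
$$\Delta_i(s)=\sup_{\tau\ge s}|\gamma_i(\tau)-g_{I,i}(\xi,k)|.$$
This tends to zero as $s\to\infty$, locally uniformly in $k$.

**Lemma 3.** *For every run, every $i\notin I$ and all $\tilde s\ge s\ge s_0$,*
$$|Z_i(\tilde s)-Z_i(s)|\le2\Delta_i(s)+4\varepsilon(s).\tag{5}$$
*If the run is prepared, then $Z_i\to g_{I,i}(\xi,k)$.*

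*Proof.* We drop the index $i$. By Lemma 2 and the Lipschitz bound on $\psi$,
$$Z'=\chi\,\psi(\gamma-Z)+\rho,\qquad \int_s^\infty|\rho|\le\varepsilon(s)^4.$$
Consider the interval centred at $g_{I,i}(\xi,k)$ with radius $\Delta(s)+\varepsilon(s)$. Whenever $Z$ is outside it at a time after $s$, we have $|\gamma-Z|\ge\varepsilon$, and so $|Z'|\le\varepsilon+|\rho|$. The total distance travelled outside the interval is therefore at most $\varepsilon(s)+\varepsilon(s)^4$. Adding the length of the interval gives (5).

Now let the run be prepared. Put $x=Z-\gamma$ and $\tilde x(s)=x(s)+\int_s^\infty\rho$. Then
$$\tilde x'=-\chi\psi(x)-\gamma',\qquad |\tilde x-x|\le\varepsilon^4,\qquad |\gamma'|\le L.$$
Let $s_*=s_0+2\varepsilon_0^9$. From (4), $\gamma(0)=3/2$ and $|Z'|\le1/(2\varepsilon)$ we obtain $|\tilde x(s_*)|\le3\varepsilon_0^4<2\varepsilon(s_*)^3$.

Suppose that there is a first later time at which $|\tilde x|=2\varepsilon^3$. At that time $x$ has the sign of $\tilde x$ and $\varepsilon^3\le|x|\le3\varepsilon^3$, so $|\psi(x)|\ge1/(10\varepsilon)$. Since $\chi\ge10\varepsilon$,
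$$|\tilde x|'\le-1+L<-6\varepsilon^3=(2\varepsilon^3)'.$$
This is impossible at a first crossing. Hence $x\to0$. ∎

### 3.4 THE REACTION NETWORK

The species are $Z$, $K$, a clock $U$, and $H_1,\dots,H_N$. On the part of the positive orthant where $U\ne1$, define $s$, $\varepsilon$ and $q$ as functions of the concentrations by
$$e^{-s}=\frac{\varepsilon}{\varepsilon_0}=\frac{(U-1)^2}{1+(U-1)^2},\qquad H_j=1+(1+\varepsilon)(1+\varepsilon^{400}q_j).\tag{6}$$
Consider the rational vector field given by (3), $K'=0$ and
$$\begin{aligned}U'&=-\tfrac12(U-1)\big(1+(U-1)^2\big),\\ H_j'&=(H_j-1)\left(-\frac{\varepsilon}{1+\varepsilon}+\varepsilon^{400}\,\frac{V_j-400q_j}{1+\varepsilon^{400}|q|^2}\right).\end{aligned}\tag{7}$$
When $U$ is free, the first equation says that $s'=1$, in agreement with our notation.

**Lemma 4.** *At every state with $U\neq1$, we have $H_j'=-a_j(H_j-1)$ with $\varepsilon/2\le a_j\le2\varepsilon$. If $U$ and all $H_j$ are free, then $|q'-V|\le\varepsilon^{300}$ whenever $|q|\le\varepsilon^{-7}$.*

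*Proof.* By (1), (2) and $R\le\varepsilon^{-46}$, we have $|V-400q|\le\varepsilon^{-47}(1+|q|)$ at every state. The second term in the large parentheses of (7) is therefore at most $\varepsilon^{353}(1+\varepsilon^{-200})$ in absolute value. This proves the first claim.

Differentiating (6) gives
$$q_j'-V_j=(V_j-400q_j)\left(\frac{1+\varepsilon^{400}q_j}{1+\varepsilon^{400}|q|^2}-1\right).$$
For $|q|\le\varepsilon^{-7}$, it follows that $|q'-V|\le2\varepsilon^{-54}(\varepsilon^{393}+\varepsilon^{386})\le\varepsilon^{300}$. ∎

In constructing this field we divided only by functions that are independent of $\kappa$ and nonzero at positive states with $U\ne1$. Its components therefore have a common polynomial denominator with the same two properties. Let $\Lambda$ be the square of that denominator, multiplied by $(U-1)^2$ and by the product of all concentrations. We define $\mathcal D_\kappa$ by multiplying the field by $\Lambda$.

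The resulting field is polynomial and affine in $\kappa$. Each component is divisible by every concentration, so the kinetics are mass-action. The field vanishes on $\{U=1\}$. Elsewhere it is a positive time change of the rational field, under every intervention.

Let $B$ be the set of values of $(Z,U,H)$ with $U>1$ that satisfy (4) for all $i\in[n]$. By (6), this set is nonempty and open.

*Proof of Theorem 1, 2 implies 3.* Fix an arbitrary intervention. By (7) and Lemma 4, the free variables among $U,H_1,\dots,H_N$ move monotonically towards $1$. Each $K_j$ is constant. Each $Z_i$ stays in the convex hull of its initial value and $[1,5]$. Thus every solution stays in a compact subset of its slice and exists for all time, and $U$, $H$ and $K$ converge.

*Case 1: $U$ is intervened upon.* If $U=1$, every point of the slice is fixed and there is nothing to prove.

Otherwise $\varepsilon$ is constant, and $\Lambda$ is bounded away from zero along each solution. Every free $H_j$ tends to $1$. Since $G_i$ depends only on $U$ and $H$, it tends to a value $G_i^*$ determined by the intervention. A free $Z_i$ satisfies $\dot Z_i=a(t)(G_i-Z_i)$ with $a$ positive and bounded away from zero, so $Z_i\to G_i^*$.

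At a fixed point, the free $H_j$ equal $1$ and the free $Z_i$ equal $G_i^*$. Such a point is Lyapunov stable, because $|H_j-1|$ does not increase and
$$|Z_i(t)-G_i^*|\le\max\Big(|Z_i(0)-G_i^*|,\ \sup_{t\geq0}|G_i(t)-G_i^*|\Big).$$

*Case 2: $U$ is free.* The fixed points are exactly the states with $U=1$. Along any other solution, $U\neq1$ at all times and $U\to1$. Hence $s$ increases from its initial value $s_0$ to infinity, and we may use it as time.

As the initial state approaches a fixed point, $s_0\to\infty$. The displacement of $U$ then tends to zero. So does that of $H_j$, which is at most $2\varepsilon(s_0)|H_j(s_0)-1|$. It remains to show that each free $Z_i$ converges and that its maximal displacement also tends to zero.

Suppose first that some $H_j$ is held at a value $h$. For small $\varepsilon$ we have $|h-2-\varepsilon|\ge\varepsilon$, so (6) gives $|q|\ge\varepsilon^{-5}$. Then $\chi\le\varepsilon^{10}$ and $|Z_i'|\le\varepsilon^9$, which proves both assertions.

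Suppose instead that all $H_j$ are free. By Lemma 4, the solution is a run from any time at which the free $Z_i$ are at most $1/\varepsilon$. This holds eventually on every solution, and it holds from the start for initial states near a given fixed point. Both assertions now follow from (5), since $\Delta_i\to0$ locally uniformly in $k$.

Thus $\mathcal D_\kappa$ is fully semistable. Finally, an initial value in $B$ gives a prepared run under $\mathrm{do}(Z_I=\xi)$. By Lemma 3, the system realizes $g$. ∎

On a prepared run, $\chi\geq10\varepsilon$ eventually, and hence $|q|^2\le1/\varepsilon$. By (6), the latent species therefore converge to $U=1$ and $H=(2,\dots,2)$.

## 4 LIMITS ON CONSTRUCTING CCMs

By Proposition 1, constants of motion that are continuous on each slice always meet the uniqueness hypothesis in Corollary 1 of Blom et al. (2019), provided that the system is fully semistable. We now show that they cannot always be replaced by analytic ones.

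We also rule out constraints whose solution sets are definable in an o-minimal expansion of the real field. These include all constraints built from real constants, arithmetic, roots, exponentials, logarithms and indicators of inequalities (Wilkie, 1996). In particular, they include the constraints used by Blom et al. for the enzyme reaction and the Lotka–Volterra model.

We use three standard facts about such structures (van den Dries, 1998). Definable families of nonempty sets have definable selections. Definable maps are Borel. Definable functions of one variable are piecewise $C^1$, with finitely many pieces.

**Corollary 1.** *There is a fully semistable mass-action system with 20 species, and with independent, absolutely continuous initial concentrations, for which the following hold already without intervention.*

*(a) The equilibrium equations, together with the conservation laws of all real-analytic constants of motion on the positive orthant, almost surely have a continuum of solutions.*

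*(b) No CCM whose constraints are definable in an o-minimal expansion of the real field has the equilibrium as its only solution.*

*Proof.* Apply Theorem 1 with $n=m=1$ and a continuous, nowhere differentiable $g=g_\emptyset$. Let $K(0)$ have a positive density on $(0,\infty)$. Independently, let the other initial values be uniform on a box in $B$.

(a) Fix those other values, and write $e(k)$ for the initial state with $K(0)=k$. Let $x(k,z)$ be the fixed point with $K=k$, $Z=z$, $U=1$ and $H=(2,\dots,2)$. For an analytic constant of motion $h$, the analytic function
$$\Psi(k,z)=h(x(k,z))-h(e(k))$$
vanishes on the graph of $g$.

Suppose that $\Psi\not\equiv0$. Then there is a least $l\ge1$ for which $\partial_z^l\Psi$ is nonzero somewhere on the graph. The implicit function theorem, applied to $\partial_z^{l-1}\Psi$, makes $g$ differentiable on an interval, a contradiction. So $\Psi\equiv0$, and every $x(k,z)$ with $z>0$ satisfies all the constraints.

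(b) Suppose that such a CCM exists. The set of initial states for which its active constraints have several solutions is definable. It is null, since otherwise two definable selections would yield different solutions of the CCM.

By Fubini's theorem, we can fix the initial values other than $k$ so that the equilibrium is the unique solution for almost every $k$. Thus $g$ agrees almost everywhere with a definable function. That function is $C^1$ on some interval, where it equals $g$ by continuity. This is a contradiction. ∎

**Remark 1.** The failure in (b) also occurs with rational rate constants. Sections 3.2–3.4 use only the properties of the program listed in Lemma 1, and its dimension is immaterial. For $n=m=1$, replace it by
$$a'=-\hat k\,a,\qquad o'=a\bar o,\qquad \bar o'=-ao,\qquad (a,o,\bar o)(0)=(1,0,1),$$
with output $o$. Normalize it as at the end of Supplement A.1, and choose all constants rational. The resulting fully semistable network has response $\Gamma(\sin(1+1/k))$. A definable function equal to this almost everywhere would equal it on some interval $(0,\delta)$. It would then take the value $3/2$ at infinitely many isolated points, which is impossible.

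For analytic systems with $r$ parameters, $2r+1$ generic finite-time experiments distinguish any two parameter values that can be distinguished at all (Sontag, 2002). Equilibrium experiments on the observed variables behave very differently.

**Corollary 2.** *Fix $I\subsetneq[n]$ and $\xi_0\in(0,\infty)^I$. There are two values of $\kappa$ for which $\mathcal D_\kappa$ is fully semistable, and whose equilibria from $B$ differ under $\mathrm{do}(Z_I=\xi_0)$ but agree under every other intervention on the observed variables.*

*Proof.* Let all entries of $g$ equal $1$. Obtain $\tilde g$ by changing the entries at $(I,\xi_0)$ to $2$. The functions $1+\max(0,1-\nu|\xi-\xi_0|)$ show that $\tilde g$ is admissible. Apply Theorem 1 to both families. The latent species have the same limits in both systems. ∎

## 5 CONCLUSION

We have characterized the $[1,2]$-valued equilibrium responses of fully semistable systems with latent variables, and shown that a one-parameter mass-action network already produces all of them. Under this stability assumption, the measurable equilibrium maps of Blom et al. (2019) can be improved to admissible ones and no further. Polynomial kinetics add neither closed-form constraints nor any relation between the responses to different intervention targets.

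A general method for deriving simple CCMs therefore needs further hypotheses. We leave open whether Theorem 1 holds for bimolecular networks, and which responses are possible when semistability must hold for an open set of rate constants.

# Supplementary Material

## A Convergence results

### A.1 Proof of Lemma 1

Put $r=n+m+1$ and $p_i=(\zeta,i/n)\in[-1,1]^r$. We first work in a time variable $\theta\ge0$. Let
$$b=e^{\theta^2},\qquad v_l=\cos\big(\kappa_l(b-1)\big)\quad(0\le l\le r),\qquad v=(v_1,\dots,v_r),$$
where $\kappa_0=\kappa$ and $\kappa_1,\dots,\kappa_r$ are constants chosen below. Define outputs $o_1,\dots,o_n$ by $o_i(0)=0$ and
$$\frac{do_i}{d\theta}=\omega_i\,(v_0-o_i),\qquad \omega_i=\frac{\Pi}{1+\theta^2|p_i-v|^{2r}},\qquad \Pi=\frac{b^4}{1+b^8\sin^2\theta}.\tag{8}$$
Note that $|o_i|\le1$.

**Sampling.** For $j\ge1$, put $b_j=e^{\pi^2j^2}$ and $W_j=\{\theta:|\theta-\pi j|\le b_j^{-2}\}$. On the window $W_j$ we have $|b-b_j|=O(j/b_j)$. Substituting $x=b_j^4(\theta-\pi j)$ shows that $\int_{W_j}\Pi\to\pi$.

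For $|\theta-\pi j|\le\pi/2$ we have $b\ge b_je^{-\pi^2j}$. The bound $\Pi\le b^{-4}/\sin^2\theta$ shows that the part of this interval outside $W_j$ contributes $O(e^{4\pi^2j}b_j^{-2})$ to the integral of $\Pi$. Hence $\Pi$ is integrable outside the windows.

**Storing a sequence.** Given any $a_1,a_2,\ldots\in[-1,1]$, choose $t_j\in[0,2\pi)$ successively so that
$$\cos\Big((b_j-1)\sum_{l\le j}\frac{t_l}{b_l-1}\Big)=a_j.$$
The number $\alpha=\sum_{l\ge1}t_l/(b_l-1)$ lies in $[0,1]$. Since $(b_{j+1}-1)/(b_j-1)\ge e^{\pi^2(2j+1)}$, we obtain
$$\cos(\alpha(b-1))=a_j+O(e^{-j})\quad\text{on }W_j.\tag{9}$$

**Choosing the data.** Let *block* $\nu\ge0$ consist of the indices $2^{r\nu}\le j<2^{r(\nu+1)}$. Partition $[-1,1]^r$ into $2^{r\nu}$ equal cubes, and let the points $c_j$ run through all their centres during block $\nu$. By (9), we can fix $\kappa_1,\dots,\kappa_r$, independently of $g$, so that $v=c_j+O(e^{-j})$ on $W_j$.

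We claim that there are $\nu$-Lipschitz functions $h_\nu:[-1,1]^r\to[-1,1]$ such that
$$h_\nu(\zeta^*,i/n)\to h:=\Gamma^{-1}\big(g_{I,i}(\xi,k)\big)\tag{10}$$
for all $I$, $\xi$ and $i\notin I$, locally uniformly in $k$. Here $\Gamma^{-1}$ takes values in $[-1,1]$.

To construct them, truncate $g_I^\nu$ to $[1,2]$ and restrict all coordinates of $\xi$ and $k$ to $[1/\nu,\nu]$. The corresponding points $(\zeta^*,i/n)$ form disjoint compact sets for different pairs $(I,i)$. On their union, the maps $\Gamma^{-1}\circ g_{I,i}^\nu$ define a continuous function. Approximate it within $1/\nu$ by a Lipschitz function from the cube to $[-1,1]$. Finally, start the sequence with copies of the zero function, and repeat each term often enough that the $\nu$th term is $\nu$-Lipschitz.

Using (9) again, choose $\kappa$ so that $v_0=h_\nu(c_j)+O(e^{-j})$ on $W_j$ for all $j$ in block $\nu$.

**Convergence.** Let $\zeta=\zeta^*$. Fix $I$, $\xi$ and $i\notin I$. All estimates below are uniform for $k$ in a compact set.

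Block $\nu$ contains an index $j$ with $|p_i-c_j|\le\sqrt r\,2^{-\nu}$. On the corresponding window, $\theta^2|p_i-v|^{2r}\le C$. Every late block thus contributes at least $c$ to $\int\omega_i$, so this integral diverges uniformly.

Call $j$ *far* if $|p_i-c_j|>j^{-1/(4r)}$. For far $j$, we have $\int_{W_j}\omega_i=O(j^{-3/2})$, which is summable. For any other $j$ in block $\nu$, we have on $W_j$
$$|v_0-h|\le O(e^{-j})+\nu2^{-\nu/4}+|h_\nu(p_i)-h|.$$
This tends to zero by (10).

Consequently, for every $\eta>0$ there is $\theta_0$ such that $|v_0-h|\le\eta$ after $\theta_0$, except on a set over which $\omega_i$ has integral at most $\eta$. Variation of constants in (8) gives
$$|o_i(\theta)-h|\le2\exp\Big(-\int_{\theta_0}^{\theta}\omega_i\Big)+3\eta.$$
Thus $o_i\to h$, locally uniformly in $k$.

**Normalization.** The functions
$$o_1,\dots,o_n,\quad\theta,\quad b,\quad\sin\theta,\quad\cos\theta,\quad v_l,\quad\sin(\kappa_l(b-1))\qquad(0\le l\le r)$$
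solve an autonomous rational system of dimension $3n+2m+8$. Translate its coordinates so that the initial state is $y=0$, and call its vector field $Q_\kappa(y,\zeta)$. This field is affine in $\kappa$. Its denominators are at least $1$ and do not involve $\kappa$.

For some integer $d$, the field and its first derivatives are therefore bounded by $C(1+|y|^2)^d$, uniformly for $\kappa\in[0,1]$ and $\zeta$ in the cube. For small $\lambda>0$, the field
$$P_\kappa=\frac{\lambda\,Q_\kappa}{(1+|y|^2)^d}$$
satisfies (a). This is a time change with $d\theta/d\tau=\lambda(1+|y|^2)^{-d}$. Along our solutions, $|y|$ is bounded by a continuous function of $\theta$ alone. Hence $\theta\to\infty$ as $\tau\to\infty$, uniformly in $\zeta^*$, and (b) follows. ∎

### A.2 Proof of Lemma 2

Let $s_1\ge s_0$ be the first time at which both $|w|\ge\varepsilon^5$ and $|q|\le\varepsilon^{-5}$. Before $s_1$ we have $\chi\le2\varepsilon^{10}$. Since $|G_i-\gamma_i|\le4$ at all times,
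$$\chi\varepsilon^{-4}|G_i-\gamma_i|\le8\varepsilon^6\quad\text{before }s_1.\tag{11}$$
If there is no such time $s_1$, the run is not prepared and (11) proves the lemma. We may thus assume that $s_1$ is finite.

**Rounds.** Consider times after $s_1$, for as long as $|q|\le\varepsilon^{-7}$. The amplitude $|w|$ changes by at most $\varepsilon(s_1)^{300}$ in total. Therefore
$$\varepsilon^5/2\le|w|\le2\varepsilon^{-5}.$$
Writing $w=|w|(\cos\phi,\sin\phi)$, we have $\Omega/2\le\phi'\le2\Omega$.

Divide time into consecutive *rounds*, in each of which $\phi$ advances by $\pi$. A round $J$ has length between $c\varepsilon^{10}$ and $C\varepsilon^{10}$. Each power of $\varepsilon$ used below varies by less than a factor $2$ on $J$. We claim that
$$\int_J|D|\le200\log\frac1\varepsilon,\qquad \int_JR\ge\frac c\varepsilon,\qquad \int_JRT\le C\varepsilon^{17},\tag{12}$$
$$\frac1{|J|}\int_J\Big(\min(1,s-T)+\frac{3\varepsilon^{32}}{\varepsilon^{32}+w_2^2}\Big)\le C\varepsilon^{10}.\tag{13}$$

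For the first estimate in (12), use (1) and $\Omega\,ds\le2\,d\phi$ to get
$$\int_J|D|\le1+2\int_0^\pi\frac{2|\sin\phi\cos\phi|}{\varepsilon^{43}+\cos^2\phi}\,d\phi=1+4\log(1+\varepsilon^{-43}).$$
This bound also holds on an incomplete round.

For the second, note that $|\cos\phi|\le\varepsilon^{35}/2$ for a time of at least $c\varepsilon^{45}$. During that time $|w_1|\le\varepsilon^{30}$, so $R\ge\varepsilon^{-46}/4$.

For the remaining estimates, we use $\int_0^\pi(\alpha^2+\alpha_1^2\cos^2\phi)^{-1}d\phi\le\pi/(\alpha\alpha_1)$ for $\alpha,\alpha_1>0$. It gives
$$\frac1{|J|}\int_J\frac1{\varepsilon^a+w_l^2}\le C\varepsilon^{-a/2-5}\qquad(l=1,2;\ a=31,32,60).$$
By (1), we have $RT\le\varepsilon^{42}/(\varepsilon^{60}+w_1^2)$ and $\min(1,s-T)\le2\varepsilon^{31}/(\varepsilon^{31}+w_1^2)$. This proves (12) and (13).

**The state stays in range.** Each filter coordinate is bounded in absolute value by the larger of $2$ and its absolute value at $s_1$. For the program state we have, almost everywhere,
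$$|y|'\le L|D|-R|y|+\varepsilon^{300}.$$
Suppose that $|y|\le\varepsilon^{-5}$ at the start of a round. By (12), $|y|$ grows by at most $2\log(1/\varepsilon)$ during the round. At its end,
$$|y|\le e^{-c/\varepsilon}\varepsilon^{-5}+2\log(1/\varepsilon)\le\varepsilon^{-5}.$$
By induction, $|q|\le C\varepsilon^{-5}$ throughout. So $|q|$ never reaches $\varepsilon^{-7}$, and all the preceding estimates hold on $[s_1,\infty)$. In particular, $\chi\ge\varepsilon^{31}$ there.

**Free variables move in every round.** Let $i\notin I$. Each round contains an interval of length $\varepsilon^{32}$ on which $|w_2|\le\varepsilon^{16}$, and hence $G_i\ge2.5$. It also contains an interval of that length on which $|w_2|\ge\varepsilon^{15}$, and hence $G_i\le2.1$.

The variable $Z_i$ changes by at most $C\varepsilon^9$ during a round. On one of the two intervals, $G_i-Z_i$ therefore has constant sign and absolute value at least $0.1$. Moreover, $Z_i\le\max(Z_i(s_0),5)\le1/\varepsilon$. On that interval $\hat Z_i$ is monotone, with
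$$|\hat Z_i'|=\frac{\chi\,|\psi(G_i-Z_i)|}{(1+Z_i)^2}\ge\varepsilon^{31}\cdot\frac{\varepsilon^3}2\cdot\frac{\varepsilon^2}4\ge\varepsilon^{37}.\tag{14}$$

**The target is detected.** Let $s\ge s_2:=s_1+\varepsilon(s_1)^9$. Let $\mu_s$ be the probability measure on $[s_1,s]$ that has density $\Omega(\tau)\exp(-\int_\tau^s\Omega)$ and puts its remaining mass at $s_1$. This remaining mass is at most $e^{-1/(2\varepsilon(s))}$.

By variation of constants, $u_i(s)$ and $\bar u_i(s)$ differ from the first and second moments of $\hat Z_i$ under $\mu_s$ by at most
$$2\varepsilon^{-5}e^{-1/(2\varepsilon)}+\frac{\varepsilon^{300}}{\varepsilon_0^{-10}-300}\le\frac{\varepsilon^{300}}4.$$
Hence $|\sigma_i-\operatorname{Var}_{\mu_s}(\hat Z_i)|\le\varepsilon^{300}$.

If $i\in I$, the variance is zero, so $\beta_i\le\varepsilon^{100}$.

If $i\notin I$, consider the last complete round before $s$. On it, the density of $\mu_s$ is at least $\Omega e^{-4\pi}\ge1$. Integrating over the interval from (14) gives
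$$\operatorname{Var}_{\mu_s}(\hat Z_i)\ge c\,(\varepsilon^{37})^2(\varepsilon^{32})^3\ge\varepsilon^{171}.$$
Thus $\sigma_i\ge\varepsilon^{172}$, and so $1-\beta_i\le\varepsilon^{156}$. Together, the two cases give
$$|\zeta-\zeta^*|\le\varepsilon^{99}\quad\text{for }s\ge s_2.\tag{15}$$

**The program forgets its initial state.** Put $\delta=|y-\Phi(T)|$. By (1), the derivative of $T$ along the run differs from $D$ by at most $\varepsilon^{284}$, and $|D|\le\varepsilon^{-32}$. Using (15), Lemma 1(a) and $|\Phi(T)|\le T$, we obtain
$$\delta'\le(L|D|-R)\,\delta+RT+\varepsilon^{24}$$
almost everywhere after $s_2$.

At the start of any round, $\delta\le2\varepsilon^{-5}$. By (12), the growth factor $\exp(L\int_J|D|)$ is at most $1/\varepsilon$. At the end of each round that starts after $s_2$, Grönwall's inequality therefore gives
$$\delta\le C\varepsilon^{-1}\big(e^{-c/\varepsilon}\varepsilon^{-5}+\varepsilon^{17}\big)\le C\varepsilon^{16}.$$
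A second application gives $\delta\le C\varepsilon^{15}$ throughout the following round. So this bound holds at all times after $s_3:=s_1+2\varepsilon(s_1)^9$.

**The integral estimate.** After $s_3$ we have
$$|G_i-\gamma_i|\le C\varepsilon^{15}+\min(1,s-T)+\frac{3\varepsilon^{32}}{\varepsilon^{32}+w_2^2}.$$
Fix $s\ge s_0$, and split $\int_s^\infty\chi\varepsilon^{-4}|G_i-\gamma_i|$ into four parts.

- Times before $s_1$ contribute at most $C\varepsilon(s)^6$, by (11).
- Times in $[s_1,s_3]$ contribute at most $C\varepsilon(s)^5$.
- The round containing $\max(s,s_3)$ contributes at most $C\varepsilon(s)^6$.
- The later rounds contribute at most $C\int_s^\infty\varepsilon^6$, by (13).

The sum is at most $C\varepsilon(s)^5\le\varepsilon(s)^4$, which is the first claim.

For a prepared run, $s_1=s_0$. After $s_3\le s_0+2\varepsilon_0^9$, we have $1/4\le|w|\le2$ and $|y|\le T+\delta\le s+1$, and all filter coordinates are bounded by $2$. Therefore
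$$\chi\ge c(1+s)^{-4}\ge10\varepsilon_0e^{-s}=10\varepsilon,$$
which is the second claim. ∎
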